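# Beyond double robustness: shared information is the price of complete misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

When both nuisance models are wrong, the bias of a doubly robust estimator is governed by the product of their errors, and minimax theory says that this product cannot be avoided. We show that it is unavoidable only to the extent that the true propensity and outcome mechanisms carry information about each other. Let $a$ and $b$ be the two nuisance errors, let $I$ be the number of bits the two mechanisms share at the sampled covariates, and put $c=\sqrt{I/n}$. We prove that the optimal estimation error has order $n^{-1/2}+\min\{ab,ac,bc\}$, so only the two smallest of the three quantities matter. With $I$ the algorithmic mutual information, a single estimator attains this bound at every distribution with overlap. It needs no smoothness, no prior, and no knowledge of $a$, $b$ or $c$. In particular, independence of causal mechanisms yields root-$n$ estimation even when neither mechanism can be learned. This estimator is necessarily uncomputable, but an explicit sequential estimator attains the corresponding Shannon-information bound for any chosen priors. We also obtain efficient inference without the usual product-rate condition. The results cover missing outcomes, treatment effects, and longitudinal treatments with discrete histories.

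## 1 Introduction

A doubly robust (DR) estimator combines an outcome model with a propensity model and is consistent if either is correct (Robins et al., 1994; Bang and Robins, 2005). Usually neither is. Kang and Schafer (2007) showed that two wrong models can then do worse than one. Testa et al. (2025) call this *double fragility* and trace it to the multiplication of the two errors. Their remedy clips the DR estimate to a slightly enlarged interval between the outcome regression (OR) and inverse probability weighting (IPW) estimates.

Clipping limits the damage, but it leaves the main question open. *When can we still estimate accurately, and report valid intervals, although both models are wrong?* Worst-case theory gives a negative answer unless at least one nuisance function has enough structure (Robins and Ritov, 1997; Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). The standard hard examples have a common feature: the same long random pattern is written into both nuisance functions.

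We prove that some such sharing is necessary, and we determine its cost. This gives a third source of robustness. Estimation succeeds if the outcome model is right, if the propensity model is right, or if the two true mechanisms share little information.

### 1.1 A preview of our results

Suppose we observe $n$ independent copies of $(X,R,RY)$, with $Y$ bounded and missing at random, and we want $\theta^\star=\mathbb E Y$. Write $\pi^\star$ for the propensity score and $\mu^\star$ for the outcome regression. Let $a$ and $b$ be the root mean squared errors of working models $\hat\mu$ and $\hat\pi$. Let $I$ be the number of bits saved by describing the vectors $(\pi^\star(X_i))_i$ and $(\mu^\star(X_i))_i$ together instead of separately, given the covariates.

Our main result, Theorem 3.3, gives one estimator whose root mean squared error is at most a constant times

$$
\frac1{\sqrt n}+\min\{ab,\ ac,\ bc\},\qquad c=\sqrt{I/n}. \tag{1}
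$$

The constant does not depend on the dimension or the law of $X$, and there are no logarithmic factors. Theorem 4.1 gives a matching lower bound. Three cases illustrate the formula.

- If $I$ has order $n$, then (1) is the usual DR rate $n^{-1/2}+ab$.
- If $I=o(n)$, the estimator is consistent even when $a$ and $b$ stay large.
- If $I=O(1)$, it is root-$n$ consistent whatever $a$ and $b$ are.

Small $I$ does not mean weak confounding. Both mechanisms may increase strongly with age, which takes a few bits to say. What (1) charges for is shared detail.

The construction starts from the usual DR score, with the nuisances for unit $i$ replaced by Bayesian forecasts from earlier units. The accumulated bias then has two interpretations. Up to noise, it is the gain of a gambler who knows $\mu^\star$ and bets on the $R_i$ with stakes of size $a$. It is also the gain of a gambler who knows $\pi^\star$ and bets on the $Y_i$ with stakes of size $b$. Either gambler can win much only if one mechanism helps to predict the other. A second argument removes the priors and yields a bound at every individual distribution.

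### 1.2 Related work

**Complete misspecification.** Existing remedies include fitting the working models so as to reduce bias (Vermeulen and Vansteelandt, 2015) and clipping the correction (Testa et al., 2025). They do not in general restore consistency when both models are wrong.

**Minimax theory.** Over Hölder classes in dimension $d$, root-$n$ estimation requires the two smoothness indices to sum to at least $d/2$ (Robins et al., 2009). When only the errors of black-box fits are known, $n^{-1/2}+ab$ is optimal (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Gu et al. (2026) improve on standard debiasing when one nuisance is not estimable: the stochastic error of the other enters squared, while its approximation error enters linearly. These results measure the nuisances separately. Bound (1) can be parametric when both are inaccessible.

**Independent mechanisms.** Janzing and Schölkopf (2010) postulate that distinct causal mechanisms have negligible algorithmic mutual information, and use this for causal discovery. Robins and Ritov (1997) and Ritov et al. (2014) discuss the Bayesian analogue, independent priors. The latter paper extends Doob's theorem to root-$n$ rates. Since the outcome posterior ignores the propensity score, we regard root-$n$ consistency *under a known product prior* as known. To our knowledge, the rate (1), its adaptive attainment and its prior-free form are new. Jung and Kang (2026) and Breunig (2026) use information measures to study identification, which we assume throughout.

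**Techniques.** We use sequential forecasting (Dawid, 1984), online one-step estimation (Luedtke and van der Laan, 2016), and resolvability bounds (Barron and Cover, 1991; Zhang, 2006). We also use the method of mixtures (de la Peña et al., 2004). Bounding a bias by mutual information follows Russo and Zou (2016). Our selection lemma adapts the weight-packing idea of Bar-Yehuda and Even (1981).

### 1.3 Roadmap

Section 2 gives the model and defines shared information. Section 3 presents the estimators and their guarantees, Section 4 states their optimality, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Problem setup and shared information

### 2.1 Setup and notation

We observe independent copies $(X_i,O_i)$, $i=1,\dots,n$, of $(X,O)$. The covariate $X$ is recorded as a finite string of any length and has an arbitrary law. The rest of the record, $O$, lies in a finite set $\mathcal O$. Remark 3.7 treats real-valued outcomes.

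**Assumption 2.1 (Doubly robust problem).**

**a. Factorization and overlap.** There are convex polytopes $\mathcal G,\mathcal Q\subset[\epsilon,1]^{\mathcal O}$, with rational vertices and $\epsilon>0$, such that $\sum_o g(o)q(o)=1$ for all $g\in\mathcal G$, $q\in\mathcal Q$. The data satisfy
$$\mathbb P(O=o\mid X=x)=g^\star_x(o)\,q^\star_x(o),\qquad g^\star_x\in\mathcal G,\quad q^\star_x\in\mathcal Q.$$

**b. Doubly robust score.** There are functions $\vartheta(q)$ and $\psi(o;g,q)$ such that
$$\sum_o g(o)q(o)\,\psi(o;g',q')=\vartheta(q)\quad\text{whenever } g'=g\text{ or }q'=q. \tag{2}$$
For each $o$, the score $\psi$ is a rational function of $(g,q)$ with rational coefficients and no poles on $\mathcal G\times\mathcal Q$.

The target is $\theta^\star=\mathbb E\,\vartheta(q_X^\star)$. Nothing is assumed about how $g_x^\star$ and $q_x^\star$ vary with $x$. We are also given fixed working models $\hat g_x\in\mathcal G$ and $\hat q_x\in\mathcal Q$.

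**Remark 2.2 (Examples).** For a missing binary outcome, take $\mathcal O=\{\text{missing},0,1\}$ and
$$g=(1-\pi,\pi,\pi),\qquad q=(1,1-\mu,\mu),\qquad \vartheta=\mu,\qquad \psi=\mu+\frac R\pi(Y-\mu),$$
with $\pi,\mu\in[\epsilon,1-\epsilon]$. For point or longitudinal treatments with discrete histories, $g$ is the product of the treatment probabilities and $q$ is the product of the remaining conditional probabilities. Normalization and lower bounds on these probabilities are linear constraints on $g$ and $q$. The score is the usual augmented IPW score (Bang and Robins, 2005).

We mostly condition on $X_1,\dots,X_n$. Write $g_i=g^\star_{X_i}$, $q_i=q^\star_{X_i}$, $\mathbf g=(g_i)_{i\le n}$ and $\mathbf q=(q_i)_{i\le n}$, and define $\hat{\mathbf g},\hat{\mathbf q}$ likewise. Conditional expectation is denoted by $\mathbb E_{\mathbf g,\mathbf q}$. With $|\cdot|$ the Euclidean norm, put $\|\mathbf q\|_n^2=n^{-1}\sum_i|q_i|^2$. Fix an integer $L$ with $|\psi|\le L$ and
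$$|\psi(o;g,q)-\psi(o;g',q')|\le L\,(|g-g'|+|q-q'|).$$

Our benchmark is the oracle that knows both mechanisms:
$$\hat\theta^\star=\frac1n\sum_{i=1}^n\psi(O_i;g_i,q_i).$$
It is unbiased with variance at most $L^2/n$, and in the examples it is semiparametrically efficient.

Constants $C$ depend only on the objects $\mathcal O,\mathcal G,\mathcal Q,\psi$ and on fixed coding conventions. They never depend on $n$ or on the true distribution.

### 2.2 What do two mechanisms share?

Let $\mathcal G_n$ be the finite grid of convex combinations of the vertices of $\mathcal G$ whose coefficients are multiples of $1/n$. Define $\mathcal Q_n$ in the same way. Rounding to the nearest grid point, with a fixed rule for ties, moves a point by at most $C/n$.

Let $z$ be a string, determined by the covariates, that lists $n$, the covariates, the rounded vectors $\hat{\mathbf g},\hat{\mathbf q}$, and possibly further side information. Write $K(\cdot)=K(\cdot\mid z)$ for prefix Kolmogorov complexity. This is the length of the shortest self-delimiting program that produces an object from $z$. Vectors inside $K$ are always rounded to the grid. Define
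$$I=\big[K(\mathbf g)+K(\mathbf q)-K(\mathbf g,\mathbf q)\big]_+,\qquad c=\sqrt{I/n},$$
and
$$a^2=\min_{\mathbf q'\in\mathcal Q_n^n}\Big\{\|\mathbf q'-\mathbf q\|_n^2+\frac{1+K(\mathbf q')}n\Big\},\qquad
b^2=\min_{\mathbf g'\in\mathcal G_n^n}\Big\{\|\mathbf g'-\mathbf g\|_n^2+\frac{1+K(\mathbf g')}n\Big\}.$$

From now on, then, $a$ and $b$ are the errors of the best possible models, after charging each model for its description. The working models are among the candidates, so
$$a\le\|\hat{\mathbf q}-\mathbf q\|_n+Cn^{-1/2},\qquad b\le\|\hat{\mathbf g}-\mathbf g\|_n+Cn^{-1/2}. \tag{3}$$

Although $I$ cannot be computed, it can often be bounded.

**Proposition 2.3 (Bounds on shared information).**

**a.** Always, $I\le\min\{K(\mathbf g),K(\mathbf q)\}+C$.

**b.** Fix the covariates and let $(\mathbf g,\mathbf q)$ be random, with Shannon mutual information $I_{\rm Sh}$ bits. If a self-delimiting program of length $k$ computes the law of the rounded pair from $z$, then $\mathbb E I\le I_{\rm Sh}+2k+C$.

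**c.** Suppose the covariate space is finite, of any size, and that $\mathsf G=(\mathbb P_X,g^\star)$, $q^\star$ and the working models are rational tables. Let $z_0$ list $n$ and the working models. Let the side information in $z$ be $z_0$ and $K(X_1,\dots,X_n\mid z_0)$. Then, averaging over the covariates,
$$\mathbb E I\le K(\mathsf G\mid z_0)+K(q^\star\mid z_0)-K(\mathsf G,q^\star\mid z_0)+C.$$

The right side of part c is the kind of quantity that the postulate of independent mechanisms declares negligible.

## 3 Estimation with a third source of robustness

Our upper bounds use the function
$$\Phi_n(a,b,j)=\frac{a^2+b^2}n+\min\Big\{a^2b^2,\ \frac{a^2j}n,\ \frac{b^2j}n\Big\}.$$
It is nondecreasing in each argument and concave in $j$. For $k\ge0$ and $u>0$,
$$\Phi_n(a,b,j+k)\le(1+k)\,\Phi_n(a,b,j),\qquad \Phi_n(a,b,j)\le\max\{1,j/u\}\,\Phi_n(a,b,u). \tag{4}$$

### 3.1 An explicit sequential estimator

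Choose priors $\Lambda_G$ on $\mathcal G^n$ and $\Lambda_Q$ on $\mathcal Q^n$. They may depend on all the covariates. Form the forecasts
$$\bar g_i=\frac{\int g'_i\prod_{j<i}g'_j(O_j)\,d\Lambda_G(\mathbf g')}{\int\prod_{j<i}g'_j(O_j)\,d\Lambda_G(\mathbf g')},\qquad
\bar q_i=\frac{\int q'_i\prod_{j<i}q'_j(O_j)\,d\Lambda_Q(\mathbf q')}{\int\prod_{j<i}q'_j(O_j)\,d\Lambda_Q(\mathbf q')}.$$
By convexity they lie in $\mathcal G$ and $\mathcal Q$. The estimator is
$$\hat\theta_{\rm seq}=\frac1n\sum_{i=1}^n\psi(O_i;\bar g_i,\bar q_i).$$

The accuracy of the outcome prior is measured by
$$a_\Lambda^2=\inf_{\delta\ge0}\Big\{\delta^2+\frac{1-\log\Lambda_Q\{\mathbf q':\|\mathbf q'-\mathbf q\|_n\le\delta\}}n\Big\},$$
and $b_\Lambda$ is defined likewise from $\Lambda_G$ and $\mathbf g$. If each prior gives mass at least $1/2$ to its working model, then $a_\Lambda$ and $b_\Lambda$ satisfy (3).

**Theorem 3.1 (Errors rarely compound).** *Under Assumption 2.1, for any two priors there is a function $J(\mathbf g,\mathbf q)\ge0$ with*
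$$\iint e^{J}\,d\Lambda_G\,d\Lambda_Q\le3$$
*such that, for every $(\mathbf g,\mathbf q)$,*
$$\mathbb E_{\mathbf g,\mathbf q}(\hat\theta_{\rm seq}-\hat\theta^\star)^2\le C\,\Phi_n\big(a_\Lambda,b_\Lambda,J(\mathbf g,\mathbf q)\big).$$

Pairs with large $J$ are exponentially rare under the product of the priors. A joint law must therefore be far from that product to visit them often.

**Corollary 3.2 (Shannon form).** *Let each prior give mass at least $1/2$ to its working model. Let $\Pi$ be any joint law of $(\mathbf g,\mathbf q)$ under which $\|\hat{\mathbf q}-\mathbf q\|_n\le\bar a$ and $\|\hat{\mathbf g}-\mathbf g\|_n\le\bar b$, where $\bar a,\bar b\ge n^{-1/2}$. Then*
$$\int\mathbb E_{\mathbf g,\mathbf q}(\hat\theta_{\rm seq}-\hat\theta^\star)^2\,d\Pi\le C\,\Phi_n\big(\bar a,\bar b,\mathrm{KL}(\Pi\,\|\,\Lambda_G\otimes\Lambda_Q)\big).$$
*If each prior is an equal mixture of its working model and the corresponding marginal of $\Pi$, the divergence can be replaced by the mutual information of $\mathbf g$ and $\mathbf q$ under $\Pi$.*

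The dependence between the mechanisms need not be modeled. If the priors are badly chosen, the bound falls back to the usual product.

### 3.2 One estimator for every distribution

We now remove both the priors and the averaging.

**Theorem 3.3 (Universal triple robustness).** *Under Assumption 2.1 there is an estimator $\hat\theta_{\rm univ}$, a function of $z$ and $O_1,\dots,O_n$ alone, such that for every $n$, every $z$ and every $(\mathbf g,\mathbf q)\in\mathcal G^n\times\mathcal Q^n$,*
$$\Big\{\mathbb E_{\mathbf g,\mathbf q}(\hat\theta_{\rm univ}-\hat\theta^\star)^2\Big\}^{1/2}\le C\Big(\frac{a+b}{\sqrt n}+\min\{ab,ac,bc\}\Big).$$
*In particular, under every data-generating distribution,*
$$\mathbb E(\hat\theta_{\rm univ}-\theta^\star)^2\le C\,\frac{1+\mathbb E I}{n}.$$

**Remark 3.4 (Special cases).** If the mechanisms are algorithmically independent in the sense of Proposition 2.3c, the mean squared error is $O(1/n)$, however large the covariate space and however irregular the mechanisms.

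Suppose instead that one mechanism can be described in $H\ge1$ bits and the other is arbitrary. Then $c$ and one of $a,b$ are $O(\sqrt{H/n})$, so the error is $O(n^{-1/2}+H/n)$. This matches the squared stochastic error of Gu et al. (2026) for a well-specified finite class. One estimator covers both situations without being told which holds.

**Remark 3.5 (Safety).** Since $a$ and $b$ are bounded, (3) shows that the error is also controlled by the root mean squared error of the *better* working model, up to a constant and $n^{-1/2}$.

This differs from the pathwise safety of Testa et al. (2025). No estimator confined to their clipping interval, with vanishing slack, can satisfy Theorem 3.3. Take $\pi^\star=\mu^\star=1/2$, $\hat\mu=1/4$ and $\hat\pi=3/4$. Then $I=O(1)$ and $\theta^\star=1/2$, but OR and IPW converge to $1/4$ and $1/3$.

### 3.3 Inference

The bounds above compare each estimator with the oracle, so they also give inference. Let $\sigma^2=\operatorname{Var}\psi(O;g_X^\star,q_X^\star)$. Let $\hat\sigma^2$ be the sample variance of the scores $\psi(O_i;\bar g_i,\bar q_i)$, computed with priors proportional to $2^{-K}$ on the grids.

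**Theorem 3.6 (Efficiency without a product rate).** *Let Assumption 2.1 hold along a sequence of distributions with $\sigma$ bounded away from zero. Suppose that $a$, $b$ and $\sqrt n\min\{ab,ac,bc\}$ tend to zero in probability. Then*
$$\hat\theta_{\rm univ}=\hat\theta^\star+o_{\mathbb P}(n^{-1/2}),\qquad \frac{\sqrt n\,(\hat\theta_{\rm univ}-\theta^\star)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1).$$
*For a fixed distribution with $\sigma>0$, the single condition $I=O_{\mathbb P}(1)$ suffices, whatever the working models.*

The first statement also holds for $\hat\theta_{\rm seq}$ with any priors, with $(a_\Lambda,b_\Lambda,\sqrt{J/n})$ in place of $(a,b,c)$ and the same proof.

**Remark 3.7 (Real-valued outcomes).** For a missing outcome $Y\in[0,1]$, draw $Y'\sim\mathrm{Bernoulli}(1/4+Y/2)$ and put $\tilde Y=2Y'-1/2$. Compute either estimator $\hat\theta'$ from the binary outcomes $Y'$, and report
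$$2\hat\theta'-\frac12+\frac1n\sum_i\frac{R_i}{\bar\pi_i}(Y_i-\tilde Y_i),$$
where $\bar\pi_i$ is the propensity forecast. Its distance from the oracle for $Y$ is twice the corresponding distance for $Y'$, plus
$$\frac1n\sum_iR_i\Big(\frac1{\bar\pi_i}-\frac1{\pi^\star(X_i)}\Big)(Y_i-\tilde Y_i).$$
The $\bar\pi_i$ depend only on covariates and response indicators. Given the original data, the summands are therefore independent and centered. By Lemma A.1 the extra term has second moment at most $Cb_\Lambda^2/n$. All the upper bounds carry over to $Y$.

## 4 Optimality

Consider the missing binary outcome of Remark 2.2 with $\epsilon=1/4$. Let $\mathcal P_n(\bar a,\bar b,\bar c)$ be the set of distributions satisfying
$$\|\hat\mu-\mu^\star\|_{L_2(\mathbb P_X)}\le\bar a,\qquad\|\hat\pi-\pi^\star\|_{L_2(\mathbb P_X)}\le\bar b,\qquad\mathbb E I\le n\bar c^2.$$
Without the third condition this is a structure-agnostic model in the sense of Balakrishnan et al. (2023).

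**Theorem 4.1 (Minimax rate).** *Let $\hat\mu=\hat\pi=1/2$. There is a constant $C_0$ such that, uniformly over $\bar a,\bar b,\bar c\in[C_0n^{-1/2},1]$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal P_n(\bar a,\bar b,\bar c)}\big\{\mathbb E(\hat\theta-\theta^\star)^2\big\}^{1/2}\asymp\frac1{\sqrt n}+\min\{\bar a\bar b,\ \bar a\bar c,\ \bar b\bar c\}.$$
*The infimum includes uncomputable estimators. The upper bound is attained by $\hat\theta_{\rm univ}$ for all three radii at once, and it holds for arbitrary working models.*

**Remark 4.2 (Uncomputability is necessary).** No computable rational-valued estimator satisfies Theorem 3.3 in this problem. If one did, a grid pair maximizing its mean squared distance from the oracle could be computed from $z$. That pair would have $a,b,c=O(n^{-1/2})$. The distance would then be $O(n^{-2})$ at every grid pair, and by the rounding step in Section B.3 at every pair. This contradicts Theorem 4.1 with $\bar a=\bar b=\bar c=1$.

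## 5 Conclusions

The errors of two wrong models need to compound only as far as the underlying mechanisms share information. When $\sqrt{I/n}$ is smaller than the larger nuisance error, it replaces that error in the DR product, and no estimator improves on the resulting rate.

The results have limits. They require overlap, and the constants may grow quickly with the number of treatment periods. The sequential estimator is only as tractable as its posterior forecasts. Small $I$ is a substantive assumption: the hypotheses in our lower bound are nearly indistinguishable although one has bounded $I$. It may fail when treatment is assigned using detailed knowledge of prognosis, and then the usual DR guarantee remains. Natural next questions are the dependence on overlap and the rate attainable in polynomial time.

---

# Supplementary Material

## A Technical lemmas

We use three standard facts about prefix complexity (Levin, 1984; Gács et al., 2001; Li and Vitányi, 2019). Write $i(y:y'\mid z)=K(y\mid z)+K(y'\mid z)-K(y,y'\mid z)$. A function is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational-valued functions.

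**(K1) Coding.** $K(y\mid z)$ is computably approximable from above, and $\sum_y2^{-K(y\mid z)}\le1$. If $\lambda(y\mid z)\ge0$ is lower semicomputable and $\sup_z\sum_y\lambda(y\mid z)<\infty$, then $\lambda(y\mid z)\le2^{k_0-K(y\mid z)}$ for a constant $k_0$ independent of $y$ and $z$.

**(K2) Symmetry.** $K(y,y'\mid z)=K(y\mid z)+K(y'\mid y,K(y\mid z),z)+O(1)$. In particular, $i(y:y'\mid z)\ge-O(1)$.

**(K3) Conservation.** If a fixed program computes $y''$ from $(y,z)$, then $i(y'':y'\mid z)\le i(y:y'\mid z)+O(1)$. If a fixed program computes a law from $(y,z)$ and $y''$ is drawn from it, the same holds in expectation.

In the first two lemmas, put
$$A=\sum_i|\bar q_i-q_i|^2,\qquad B=\sum_i|\bar g_i-g_i|^2.$$

**Lemma A.1 (Forecast errors).** *For every $(\mathbf g,\mathbf q)$, we have $\mathbb E_{\mathbf g,\mathbf q}A^2\le C(na_\Lambda^2)^2$ and $\mathbb E_{\mathbf g,\mathbf q}B^2\le C(nb_\Lambda^2)^2$.*

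*Proof.* Let $v=na_\Lambda^2\ge1$ and $\ell=\sum_i\log\{q_i(O_i)/\bar q_i(O_i)\}$. Both $g_iq_i$ and $g_i\bar q_i$ are probability vectors, so
$$\mathbb E\Big[\sqrt{\bar q_i(O_i)/q_i(O_i)}\ \Big|\ O_{<i}\Big]=1-\frac12\sum_og_i(o)\Big(\sqrt{q_i(o)}-\sqrt{\bar q_i(o)}\Big)^2\le e^{-\epsilon|\bar q_i-q_i|^2/8}.$$
Iterating gives $\mathbb E e^{\epsilon A/8-\ell/2}\le1$.

The forecasts telescope: $\prod_i\bar q_i(O_i)=\int\prod_iq_i'(O_i)\,d\Lambda_Q(\mathbf q')$. Restrict this integral to the ball $\mathcal B$ of radius $\delta$ about $\mathbf q$ and apply Jensen's inequality to $x\mapsto1/x$. This gives
$$\mathbb E e^{\ell}\le\frac1{\Lambda_Q(\mathcal B)}\sup_{\mathbf q'\in\mathcal B}\prod_i\sum_o\frac{g_i(o)q_i(o)^2}{q_i'(o)}\le\frac{e^{n\delta^2/\epsilon}}{\Lambda_Q(\mathcal B)},$$
because $\sum_og q^2/q'=1+\sum_og(q-q')^2/q'\le1+|q-q'|^2/\epsilon$. Optimizing over $\delta$ yields $\mathbb Ee^\ell\le e^{v/\epsilon}$. By Hölder's inequality,
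$$\mathbb Ee^{\epsilon A/12}\le\big(\mathbb Ee^{\epsilon A/8-\ell/2}\big)^{2/3}\big(\mathbb Ee^\ell\big)^{1/3}\le e^{v/(3\epsilon)}.$$
Hence $\mathbb P(A>4v/\epsilon^2+12t/\epsilon)\le e^{-t}$ for $t\ge0$, which proves the first claim. Exchanging $g$ and $q$ proves the second. ∎

Define the conditional biases and their sum by
$$s_i=\sum_og_i(o)q_i(o)\,\psi(o;\bar g_i,\bar q_i)-\vartheta(q_i),\qquad S=\sum_is_i.$$

**Lemma A.2 (Two gamblers).** *There are positive functions $W,W'$ of $(\mathbf g,\mathbf q)$ with $\int W\,d\Lambda_G\le1$ for every $\mathbf q$ and $\int W'\,d\Lambda_Q\le1$ for every $\mathbf g$, such that at every $(\mathbf g,\mathbf q)$*
$$\mathbb E_{\mathbf g,\mathbf q}S^2\le Cna_\Lambda^2(1+\log_+W),\qquad \mathbb E_{\mathbf g,\mathbf q}S^2\le Cnb_\Lambda^2(1+\log_+W').$$

*Proof.* Fix $\mathbf q$ and set
$$\Delta_i(o)=\psi(o;\bar g_i,\bar q_i)-\psi(o;\bar g_i,q_i),\qquad D=\sum_i\Delta_i(O_i).$$
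The function $\Delta_i$ is determined by $\mathbf q$ and $O_{<i}$, and $|\Delta_i|\le L|\bar q_i-q_i|$. We compute its conditional mean under two laws.

- Under $\mathbb P_{\mathbf g,\mathbf q}$, identity (2) shows that $\psi(O_i;\bar g_i,q_i)$ has conditional mean $\vartheta(q_i)$. So $\Delta_i(O_i)$ has conditional mean $s_i$.
- Under the mixture $\int\mathbb P_{\mathbf g,\mathbf q}\,d\Lambda_G(\mathbf g)$, the factors $q_j(O_j)$ cancel from the posterior of $\mathbf g$. The law of $O_i$ given $O_{<i}$ is therefore $\bar g_iq_i$. By (2), both terms of $\Delta_i(O_i)$ have conditional mean $\vartheta(q_i)$, so their difference has conditional mean zero.

Applying Hoeffding's lemma one step at a time gives, for every real $\eta$,
$$\mathbb E_{\mathbf g,\mathbf q}\,e^{2\eta(S-D)-2\eta^2L^2A}\le1,\qquad\int\mathbb E_{\mathbf g,\mathbf q}\,e^{2\eta D-2\eta^2L^2A}\,d\Lambda_G\le1.$$
By Cauchy–Schwarz,
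$$\int\mathbb E_{\mathbf g,\mathbf q}\,e^{\eta S-2\eta^2L^2A}\,d\Lambda_G\le1.$$

The number $v=na_\Lambda^2$ does not depend on $\mathbf g$. Averaging the exponential over $\eta\sim\mathcal N(0,1/(4L^2v))$ turns it into
$$Z=\sqrt{\frac v{v+A}}\ \exp\Big\{\frac{S^2}{8L^2(v+A)}\Big\}.$$
Thus $W=\mathbb E_{\mathbf g,\mathbf q}Z$ satisfies $\int W\,d\Lambda_G\le1$. Solving for $S^2$ gives
$$S^2\le8L^2(v+A)\Big\{\log_+W+\log_+\frac ZW+\frac A{2v}\Big\}.$$
By Markov's inequality, $\mathbb P_{\mathbf g,\mathbf q}\{\log_+(Z/W)>t\}\le e^{-t}$, so this variable has second moment at most 2. Lemma A.1 and Cauchy–Schwarz now give the first bound.

For the second bound, fix $\mathbf g$ and use
$$\Delta'_i(o)=\psi(o;\bar g_i,\bar q_i)-\psi(o;g_i,\bar q_i),\qquad|\Delta_i'|\le L|\bar g_i-g_i|.$$
Under $\mathbb P_{\mathbf g,\mathbf q}$ its conditional mean is again $s_i$. Under the mixture over $\mathbf q\sim\Lambda_Q$, the conditional law of $O_i$ is $g_i\bar q_i$, and both terms have mean $\vartheta(\bar q_i)$. Repeat the argument with $B$ and $b_\Lambda$ in place of $A$ and $a_\Lambda$. ∎

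The last lemma turns an average guarantee into individual guarantees. The comparison point $T_0$ is used only in the analysis, so it need not be computable.

**Lemma A.3 (Selection).** *Let $\mathcal T$ be a finite-dimensional closed cube with rational vertices. For $k=1,2,\dots$, let $\nu_k\in(0,\infty)$ and $F_k:\mathcal T\to[0,\infty)$ be nondecreasing limits, as $t\to\infty$, of computable sequences $\nu_{k,t}$ and $F_{k,t}$. Each $\nu_{k,t}$ is a nonnegative rational, and each $F_{k,t}$ is a nonnegative convex quadratic with rational coefficients. Suppose that some $T_0\in\mathcal T$ satisfies*
$$\sum_k\nu_k\,(F_k(T_0)-1)_+\le M.$$
*Then there are $T\in\mathcal T$ and a lower semicomputable sequence $\lambda_k\ge0$ such that*
$$\sum_k\lambda_k\le M,\qquad F_k(T)\le3\quad\text{whenever }\lambda_k<\nu_k.$$
*The approximations to $\lambda$ are produced from $\mathcal T$, $\nu_{k,t}$ and $F_{k,t}$ by one fixed algorithm.*

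*Proof.* Start with $\lambda=0$. During stage $t$, call $k$ *active* if $k\le t$ and $\lambda_k<\nu_{k,t}$. If no index is active, choose any $T_t\in\mathcal T$ and end the stage. Otherwise the minimax theorem gives
$$\min_T\max_{k\text{ active}}F_{k,t}(T)=\max_\gamma\min_T\sum_k\gamma_kF_{k,t}(T),$$
where $\gamma$ ranges over probability vectors on the active set. Search in parallel for

1. a rational $T$ with $\max_{k\text{ active}}F_{k,t}(T)<3$, or
2. a rational $\gamma$ with $\min_T\sum_k\gamma_kF_{k,t}(T)>2$.

Each strict inequality can be verified in finite time when it holds. By the minimax identity and continuity, at least one search succeeds.

In case 1, record $T_t=T$ and end the stage. In case 2, add to $\lambda$ the largest multiple of $\gamma$ that keeps $\lambda_k\le\nu_{k,t}$ for all $k$, and repeat. Each addition deactivates an index, so every stage ends. The limit $\lambda$ is lower semicomputable.

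Since $F_k\ge F_{k,t}$, every addition preserves the inequality $\sum_k\lambda_kF_k(T_0)\ge2\sum_k\lambda_k$. Hence at all times
$$\sum_k\lambda_k\le\sum_k\lambda_k(F_k(T_0)-1)\le\sum_k\nu_k(F_k(T_0)-1)_+\le M.$$

Let $T$ be a limit point of $(T_t)$. If $\lambda_k<\nu_k$ in the limit, then $k$ is active at the end of every sufficiently late stage $t$. For fixed $t'$ and large $t$ we thus have $F_{k,t'}(T_t)\le F_{k,t}(T_t)<3$. Continuity gives $F_{k,t'}(T)\le3$. Letting $t'\to\infty$ finishes the proof. ∎

## B Proof of main results

### B.1 Proof of Proposition 2.3

Part a holds because each member of a pair can be computed from the pair.

For part b, let $\Pi$ be the law of the rounded pair, with marginals $\Pi_G,\Pi_Q$. Shannon coding gives $K(\mathbf g)\le-\log_2\Pi_G(\mathbf g)+k+C$, and likewise for $\mathbf q$. By Kraft's inequality, $\mathbb EK(\mathbf g,\mathbf q)$ is at least the entropy of $\Pi$. Subtract, and note that rounding cannot increase Shannon information. By (K2), taking the positive part costs only a constant.

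For part c, write $\mathbf X=(X_1,\dots,X_n)$. The string $z$ and the triple $(z_0,\mathbf X,K(\mathbf X\mid z_0))$ are computable from each other. Given $z$, the rounded $\mathbf g$ is computable from $\mathsf G$, and the rounded $\mathbf q$ from $q^\star$. Two uses of (K3) give $I\le i(\mathsf G:q^\star\mid z)+C$. By (K2),
$$K(\mathsf G\mid z)-K(\mathsf G,q^\star\mid z)=K(\mathsf G,\mathbf X\mid z_0)-K(\mathsf G,\mathbf X,q^\star\mid z_0)+O(1).$$
Also $K(q^\star\mid z)\le K(q^\star\mid z_0)+C$. Hence $I\le i((\mathsf G,\mathbf X):q^\star\mid z_0)+C$. The law of $(\mathsf G,\mathbf X)$ is computable from $(\mathsf G,z_0)$, so the second part of (K3) concludes the proof. ∎

### B.2 Proof of Theorem 3.1 and Corollary 3.2

Write $n(\hat\theta_{\rm seq}-\hat\theta^\star)=S+\Xi$, where
$$\Xi=\sum_i\big\{\psi(O_i;\bar g_i,\bar q_i)-\psi(O_i;g_i,q_i)-s_i\big\}.$$
Under $\mathbb P_{\mathbf g,\mathbf q}$ the summands are martingale differences. The Lipschitz property and Lemma A.1 give
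$$\mathbb E\,\Xi^2\le2L^2\,\mathbb E(A+B)\le Cn(a_\Lambda^2+b_\Lambda^2).$$

Expanding the product below and applying (2) to three of its four terms shows that
$$s_i=\sum_o(g_i-\bar g_i)(o)\,(q_i-\bar q_i)(o)\,\psi(o;\bar g_i,\bar q_i).$$
So $|S|\le L\sqrt{AB}$, and Lemma A.1 gives $\mathbb ES^2\le Cn^2a_\Lambda^2b_\Lambda^2$.

Put $J=\log(1+W+W')$, with $W,W'$ from Lemma A.2. Then $\iint e^J\,d\Lambda_G\,d\Lambda_Q\le3$ and
$$\mathbb ES^2\le Cn\min\{a_\Lambda^2,b_\Lambda^2\}(1+J).$$
The three moment bounds and (4) prove the theorem.

For the corollary, note that $a_\Lambda\le2\bar a$ and $b_\Lambda\le2\bar b$ under $\Pi$. The Donsker–Varadhan inequality gives
$$\int J\,d\Pi\le\mathrm{KL}(\Pi\,\|\,\Lambda_G\otimes\Lambda_Q)+\log3.$$
Apply concavity of $\Phi_n$ in its last argument, and then (4). For the final claim, $\Lambda_G\otimes\Lambda_Q\ge\frac14\Pi_G\otimes\Pi_Q$, so the divergence exceeds the mutual information by at most $\log4$. ∎

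### B.3 Proof of Theorem 3.3

Fix $z$. Identify estimators with points of the cube $\mathcal T=[-L,L]^{\mathcal O^n}$. For a grid pair $\omega=(\mathbf g,\mathbf q)$, let
$$\mathcal R_\omega(T)=\mathbb E_\omega(T-\hat\theta^\star)^2.$$
This is a convex quadratic in $T$ with computable rational coefficients. Write $a_\omega,b_\omega,I_\omega$ for the quantities of Section 2.2 at $\omega$.

*Step 1: a comparison estimator.* Let $T_0$ be $\hat\theta_{\rm seq}$ with priors proportional to $2^{-K}$ on the two grids. By (K1), these priors are at least $2^{-K}$. Hence $a_\Lambda\le a$ and $b_\Lambda\le b$. Theorem 3.1 gives an integer $C_1$ such that
$$\mathcal R_\omega(T_0)\le C_1\Phi_n(a_\omega,b_\omega,J(\omega)),\qquad\sum_\omega2^{-K(\mathbf g)-K(\mathbf q)}e^{J(\omega)}\le3.$$

*Step 2: selection.* Index the requirements of Lemma A.3 by pairs $k=(\omega,u)$ with $u=1,2,\dots$, and set
$$\nu_{\omega,u}=2^{u-K(\mathbf g)-K(\mathbf q)},\qquad F_{\omega,u}(T)=\frac{\mathcal R_\omega(T)}{C_1\Phi_n(a_\omega,b_\omega,u)}.$$
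Replacing $K$ everywhere by its computable approximations from above gives the required nondecreasing sequences, with the conventions $2^{-\infty}=1/\infty=0$. By (4),
$$(F_{\omega,u}(T_0)-1)_+\le(J(\omega)/u-1)_+\le e^{J(\omega)-u}.$$
Therefore
$$\sum_{\omega,u}\nu_{\omega,u}\,(F_{\omega,u}(T_0)-1)_+\le3\sum_{u\ge1}(2/e)^u<9.$$
Let $T$ and $\lambda$ be given by Lemma A.3, and define $\hat\theta_{\rm univ}=T$.

*Step 3: coding.* The function $\omega\mapsto\sum_u\lambda_{\omega,u}$ is lower semicomputable from $z$ by a fixed program, and its total mass is at most 9. By (K1), there is a positive integer $k_0$, independent of $n$ and $z$, with
$$\lambda_{\omega,u}\le2^{k_0-K(\mathbf g,\mathbf q)}.$$
For $u=I_\omega+k_0+1$ we have $\nu_{\omega,u}\ge2^{k_0+1-K(\mathbf g,\mathbf q)}>\lambda_{\omega,u}$. So $F_{\omega,u}(T)\le3$. By (4), every grid pair satisfies
$$\mathcal R_\omega(T)\le3C_1(k_0+2)\,\Phi_n(a_\omega,b_\omega,I_\omega).$$

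*Step 4: rounding.* Let $(\mathbf g,\mathbf q)$ be arbitrary and let $\omega$ be its rounding. The likelihood ratio of $\mathbb P_{\mathbf g,\mathbf q}$ to $\mathbb P_\omega$ is at most $(1+C/n)^{2n}$, which is bounded. The two oracle estimators differ by at most $C/n$. Hence
$$\mathbb E_{\mathbf g,\mathbf q}(T-\hat\theta^\star)^2\le C\,\mathcal R_\omega(T)+Cn^{-2}.$$
Rounding leaves $I$ unchanged. It changes $a$ and $b$ by at most $C/n$, and both are at least $n^{-1/2}$. The right side is therefore at most $C\,\Phi_n(a,b,I)$, which is the first claim.

For the second claim, use $a,b\le C$, average over the covariates, and add $\mathbb E(\hat\theta^\star-\theta^\star)^2\le L^2/n$. ∎

### B.4 Proof of Theorem 3.6

The hypotheses say that $n\Phi_n(a,b,I)\to0$ in probability. Theorem 3.3 and the conditional Markov inequality give $\hat\theta_{\rm univ}-\hat\theta^\star=o_{\mathbb P}(n^{-1/2})$.

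The oracle scores are independent, identically distributed and bounded. They satisfy Lindeberg's condition, and their sample variance is consistent. Their sample standard deviation differs from $\hat\sigma$ by at most $C\sqrt{(A+B)/n}$, which is $o_{\mathbb P}(1)$ by Lemma A.1. Slutsky's theorem gives the normal limit.

Now fix the distribution and $\delta\in(0,1)$. Choose a finite set of covariate values with probability at least $1-\delta$. Approximate $q^\star$ on this set to within $\delta$ by a rational table, and use a constant elsewhere. The resulting rounded vector has complexity bounded in $n$, so $\limsup_n\mathbb Ea^2\le C\delta$. Thus $a\to0$ in probability, and likewise $b\to0$. If $I=O_{\mathbb P}(1)$, then $\sqrt n\,ac=a\sqrt I\to0$ in probability. ∎

### B.5 Proof of Theorem 4.1

*Upper bound.* Let $E_n=n^{-1}\sum_i(\hat\mu-\mu^\star)(X_i)^2$. Its mean is at most $\bar a^2$ and its variance is at most $\bar a^2/n$. The inequality $(y-h)_+\le y^2/(4h)$, with $y=E_n-\mathbb EE_n$ and $h=\bar a^2$, gives
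$$\mathbb E(E_n-2\bar a^2)_+\le\frac1{4n}.$$
By (3), $a^2\le C(E_n+1/n)$. Also $\min\{b^2,c^2\}\le C$, $\mathbb Eb^2\le C\bar b^2$ and $\mathbb Ec^2\le\bar c^2$. Therefore
$$\mathbb E\big[a^2\min\{b^2,c^2\}\big]\le C\bar a^2\min\{\bar b^2,\bar c^2\}+C/n.$$
The same holds with $a$ and $b$ exchanged. Theorem 3.3 and the variance bound for the oracle give the upper bound.

*The term $n^{-1/2}$.* Take $\pi^\star\equiv1/2$ and $\mu^\star\equiv1/2\pm1/(8\sqrt n)$. By Proposition 2.3a, $I\le C$, so both laws belong to the class when $C_0$ is large. Their $n$-fold products have bounded Kullback–Leibler divergence, and Le Cam's two-point bound applies.

*The product term.* We refine the random-sign construction used by Robins et al. (2009) and Ritov et al. (2014), allowing partial correlation between the signs. Decreasing each radius by at most a factor of two, assume that the radii are rational. Put
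$$h=\max\{\bar a,\bar b,\bar c\},\qquad\alpha=\frac{\bar a}h,\qquad\beta=\frac{\bar b}h,\qquad\rho=\frac{\bar c}{4h}.$$
Let $X$ be uniform on $N$ strings, with $h^2N$ an integer. Each string encodes its index, $N$ and these parameters. Call the first $h^2N$ strings *active*. At all other strings set $\pi^\star=\mu^\star=1/2$. On the active strings consider two hypotheses.

- Under $H_0$, set $\pi^\star=1/2$ and $\mu^\star=1/2+\alpha\beta\rho/8$.
- Under $H_1$, draw pairs $(U_x,V_x)$ of uniform signs, independently across $x$, with $\mathbb E[U_xV_x]=\rho$. Set $\pi^\star(x)=1/2+\beta U_x/4$ and $\mu^\star(x)=1/2+\alpha V_x/4$.

Every such law satisfies overlap and the two $L_2$ constraints. Under $H_0$ we have $I\le C$, so this law belongs to the class.

Under $H_1$, each pair of signs has mutual information $1-H_2((1+\rho)/2)\le\rho^2$ bits, where $H_2$ is the binary entropy. The sample contains $nh^2$ active units on average. A fixed program computes the conditional law of the rounded vectors from $z$. Averaging over signs and covariates, Proposition 2.3b gives
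$$\mathbb EI\le nh^2\rho^2+C\le n\bar c^2/8$$
when $C_0$ is large. By Markov's inequality, the signs produce a law in the class with probability at least $7/8$.

Given distinct covariates, the records are independent under $H_0$ and under the mixture $H_1$. At an active string both hypotheses give
$$\mathbb P(R=1)=\frac12,\qquad\mathbb P(R=1,Y=1)=\frac14+\frac{\alpha\beta\rho}{16}.$$
The two laws of the sample therefore differ in total variation by at most the probability of a repeated covariate, which is at most $n^2/N$.

Under $H_0$ the target is $1/2+\Delta$, where
$$\Delta=\frac{h^2\alpha\beta\rho}8=\frac{\bar a\bar b\bar c}{32h}=\frac1{32}\min\{\bar a\bar b,\bar a\bar c,\bar b\bar c\}.$$
Under $H_1$ the target converges in probability to $1/2$ as $N\to\infty$. For any estimator,
$$\mathbb P_{H_0}\Big(\hat\theta\le\frac12+\frac\Delta2\Big)+\mathbb P_{H_1}\Big(\hat\theta>\frac12+\frac\Delta2\Big)\ge1-\frac{n^2}N.$$
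Discard the draws of $H_1$ that fall outside the class or have $|\theta^\star-1/2|>\Delta/4$, and let $N\to\infty$. This yields
$$\sup_{\mathcal P_n(\bar a,\bar b,\bar c)}\mathbb P\big(|\hat\theta-\theta^\star|\ge\Delta/4\big)\ge\frac7{16},$$
which proves the lower bound. ∎
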